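\documentclass[a4paper]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defin}{Definition}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{Uniqueness of Overfitting in Multi-Layer Perceptrons: A Proof by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maleknia and Sato consider a tanh perceptron trained on at least as many noisy samples as it has parameters. They state that, if gradient descent stays bounded, then with high probability the training error has a single minimizer up to symmetry. We give a short proof built on one dimension count, with no use of reach, tail bounds or interpolation. It yields probability one, for every target and every noise level. One borderline case is excluded: a scalar output with exactly as many samples as parameters. There, a one-neuron example shows that uniqueness can fail.
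\end{abstract}

\end{frontmatter}

\section{Introduction}

The training error of a neural network is not convex, so it is not obvious that a noisy dataset has only one best fit. Maleknia and Sato \cite[Theorem 3.1]{MS} address this question for tanh networks with one hidden layer and $p$ parameters, trained on $n\ge p$ samples with Gaussian noise of variance $\tau^2$. Assuming that gradient descent stays bounded, they state that the minimizer is unique up to sign changes and permutations of the neurons, with probability at least
\begin{equation}\label{eq:bound}
1-\exp\big(-(r/\tau-\sqrt n)^2/2\big)
\end{equation}
for some $r>0$. We prove this conclusion with probability one (Theorem \ref{th:main}) in all their cases except that of a scalar output with $n=p$, where we give a counterexample. The boundedness hypothesis is printed in \cite{MS} without a quantifier over initial conditions; Section \ref{sec:gd} fixes the weak form that we use for both the theorem and the counterexample.

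The argument in \cite{MS} is written for scalar networks without biases. It treats the set of fitted values as an embedded manifold of positive reach $r$, and combines a convergence theorem for analytic descent, a projection theorem, a Gaussian tail bound, an interpolation claim and an identifiability theorem. Two of these steps cannot be taken over. The parametrization is not an immersion at reducible networks, and $p$ values need not determine a network. Our uniqueness proof needs only Rademacher's theorem, the implicit function theorem and the location of the poles of $\tanh$. It handles biases and all input and output dimensions at once. Existence takes a few lines from the theorems of Sard and Wilkie.

Several ingredients are classical. Almost everywhere uniqueness of nearest points goes back to Erd\H{o}s \cite{Erdos}; see P\'azman \cite{Pazman} and Cox \cite{Cox} for statistical versions. This settles the fitted values, and the difficulty is to pass from them to the network. The closest work is that of Sontag \cite{Sontag}, who showed by counting dimensions of analytic sets that $2p+1$ generic inputs distinguish all functions in an analytic family with $p$ parameters. Grohs and Tr\"odler \cite[Corollary 1.6]{GT} state the consequence for tanh networks. These results do not cover $n\le 2p$. We borrow Sontag's idea of counting, and add the first-order conditions of the minimizer to the count. They cancel the unknowns that describe a competing network, which halves the number of samples needed.

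Section \ref{sec:prelim} sets up the notation and the hypotheses. Section \ref{sec:thms} contains the whole proof. Section \ref{sec:min} treats the minimal model of \cite{MS} and gives two counterexamples, and the last section records what is left open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gradient descent for multi-layer perceptrons}\label{sec:gd}

Write $d=d_{in}$ and $k=d_{out}$ for the input and output dimensions. A network with $m\ge1$ hidden neurons computes
\[
f(x;\theta)=c+\sum_{j=1}^m v_j\tanh \ell_j(x),\qquad \ell_j(x)=w_j\cdot x+b_j ,
\]
where $w_j\in\R^d$, $b_j\in\R$ and $v_j,c\in\R^k$. We use the following notation:
\begin{itemize}
\item $\theta=(v,w,b,c)\in\Theta_m=\R^p$, where $p=m(d+k+1)+k$;
\item $D=(X,Y)\in\R^N$, where $N=n(d+k)$: the dataset, with inputs $X=(x_1,\dots,x_n)$ and labels $Y=(y_1,\dots,y_n)$;
\item $F_X(\theta)=(f(x_1;\theta),\dots,f(x_n;\theta))\in\R^{nk}$: the fitted values;
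\item $L(\theta)=\frac1{2n}\|F_X(\theta)-Y\|^2$: the training error.
\end{itemize}

Gradient descent is the iteration $\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)$. In \cite{MS} the step $\eta$ is chosen, for each initial condition, so that for some $\kappa>0$
\begin{equation}\tag{SD}\label{eq:SD}
L(\theta_t)-L(\theta_{t+1})\ge\kappa\|\nabla L(\theta_t)\|^2\qquad\text{for all }t .
\end{equation}
The hypothesis $\lim_t\|\theta_t\|<\infty$ serves there only to produce a minimizer, and for that purpose it is applied to an initial condition chosen in the course of the proof. We do not need it for every initial condition, but only in the following form.
\begin{quote}
\textbf{(B)} For every $\varepsilon>0$, some bounded trajectory satisfying \eqref{eq:SD} starts at a point with $L(\theta_0)<\inf L+\varepsilon$.
\end{quote}
Proposition \ref{prop:exist} shows that (B) is also necessary for a minimizer to exist.

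\subsection{Symmetries and reducibility}

Let $G$ be the finite group generated by the permutations of the neurons and the sign changes $(v_j,\ell_j)\mapsto(-v_j,-\ell_j)$. Here the bias $b_j$ changes sign together with the other incoming weights. The group preserves $f$, and hence $L$.

We call $\theta$ \emph{irreducible} if $v_j\neq0$ and $w_j\ne0$ for all $j$, and $\ell_h\ne\pm\ell_j$ for all $h\ne j$. If $\theta$ is reducible, the same function is computed by a parameter with some $v_j=0$. Indeed, a constant neuron can be absorbed into $c$, and two neurons with $\ell_h=\pm\ell_j$ can be merged.

\subsection{Overfitting}

As in \cite{MS}, the inputs are drawn independently from a distribution $\rho(x)\,dx$, and $y_i=T(x_i)+\xi_i$. Here $T$ is the target function and the $\xi_i\sim\mathcal N(0,\tau^2 \mathrm{Id}_k)$ are independent noise terms, with $\tau>0$. The proof uses only one consequence of this model: $D$ has a density on $\R^N$, so Lebesgue null sets have probability zero.

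\section{Generic Analysis}\label{sec:thms}

\begin{defin}
The \textbf{overfitting region} of a dataset is $\mathcal O_m=\arg\min_{\theta\in\Theta_m}L(\theta)$.
\end{defin}

We begin with the one special property of $\tanh$ that the uniqueness proof uses. This property and its corollary are known \cite{Sussmann,ASM,Fukumizu,Sontag}, as is the argument by poles, which we include in full.

\begin{prop}\label{prop:indep}
Let $\ell_1,\dots,\ell_M$ be non-constant real affine functions on a Euclidean space, with $\ell_h\ne\pm\ell_j$ for $h\ne j$. Suppose that
\[
c+\sum_{j=1}^M\big(\alpha_j\tanh\ell_j+\beta_j\sech^2\ell_j\big)\equiv0,
\]
where $c,\alpha_j\in\R$ and the $\beta_j$ are real affine functions. Then $c$, all $\alpha_j$ and all $\beta_j$ vanish.
\end{prop}

\begin{proof}
Discard the indices with $\alpha_j=0$ and $\beta_j\equiv0$, and suppose that some remain. Restriction to a generic line through the origin preserves the hypotheses and keeps every nonzero $\beta_j$ nonzero. After changing signs and relabelling, we may thus assume that $\ell_j(t)=a_jt+b_j$ with $a_1\ge a_j>0$. The identity extends meromorphically to $t\in\mathbb C$.

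The poles of $\tanh$ are simple, those of $\sech^2$ are double, and both lie at $\mathrm i\pi(\frac12+\mathbb Z)$. Define $t_0\notin\R$ by $\ell_1(t_0)=\mathrm i\pi/2$. A real affine function that vanishes at $t_0$ is zero. So for $j\neq1$ we have $\ell_j(t_0)\ne\mathrm i\pi/2$, while $0<\operatorname{Im}\ell_j(t_0)\le\pi/2$. All terms with $j\ne1$ are therefore regular at $t_0$, and so the first term is regular too. The absence of a double pole gives $\beta_1(t_0)=0$, hence $\beta_1\equiv0$. The absence of a simple pole then gives $\alpha_1=0$, a contradiction. Thus no index remains, and $c=0$.
\end{proof}

\begin{cor}\label{cor:ident}
Let $\theta$ and $\theta'$ be irreducible.
\begin{itemize}
\item[(a)] If $f(\cdot;\theta)=f(\cdot;\theta')$, then $\theta'\in G\theta$.
\item[(b)] The $p$ parameter derivatives $\partial_\mu f(\cdot;\theta)$ are linearly independent functions.
\end{itemize}
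\end{cor}

\begin{proof}
We apply Proposition \ref{prop:indep} in each output coordinate. For (a), a term $v_j\tanh\ell_j$ of $f(\cdot;\theta)-f(\cdot;\theta')$ can cancel only against a neuron with $(v'_h,\ell'_h)=\pm(v_j,\ell_j)$. This matches the neurons bijectively, and then $c=c'$. For (b), the derivative of $f$ in a direction $\dot\theta$ is
\[
\dot c+\sum_j\big(\dot v_j\tanh\ell_j+v_j\dot\ell_j\sech^2\ell_j\big).
\]
If it vanishes, then $\dot c$, $\dot v_j$ and $v_j\dot\ell_j$ vanish. Since $v_j\ne0$, we get $\dot\theta=0$.
\end{proof}

The dynamics enter only through the next statement. Kranz et al.\ \cite{Kranz} use o-minimality in a similar way for gradient flows.

\begin{prop}\label{prop:exist}
For every dataset, \textup{(B)} holds if and only if $\mathcal O_m\ne\emptyset$.
\end{prop}

\begin{proof}
Wilkie's theorem \cite{Wilkie} says that a subset of $\R$ defined by a first-order formula in $+$, $\cdot$, $<$, $\exp$ and real constants is a finite union of points and intervals. The set of critical values of $L$ is of this kind. It is null by Sard's theorem, hence finite.

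Along a trajectory satisfying \eqref{eq:SD} we have $\sum_t\|\nabla L(\theta_t)\|^2<\infty$. If the trajectory is bounded, it thus accumulates at a critical point of value at most $L(\theta_0)$. Under (B), the least critical value is therefore $\inf L$. Conversely, the constant trajectory at a minimizer gives (B).
\end{proof}

We can now prove the main result.

\begin{thm}\label{th:main}
Assume $n\ge m(d+k+1)+2$, that is, $n>p-k+1$. For Lebesgue almost every dataset, $\mathcal O_m$ is either empty or a single $G$-orbit. Consequently, for every target $T$, input density $\rho$ and noise level $\tau>0$, the following holds with probability one: if \textup{(B)} is satisfied, then $\mathcal O_m$ is exactly one point up to $G$.
\end{thm}

\begin{proof}
By Proposition \ref{prop:exist}, it suffices to prove the first assertion. Each of the three steps discards a null set of datasets.

\medskip\noindent
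\emph{Step 1: all minimizers have the same fitted values.}
Fix $X$. The function $\phi(Y)=\operatorname{dist}(Y,F_X(\Theta_m))^2$ is locally Lipschitz, so it is differentiable at almost every $Y$ by Rademacher's theorem. If $\theta$ is a minimizer for such a $Y$, then $\phi(Z)\le\|Z-F_X(\theta)\|^2$ for all $Z$, with equality at $Z=Y$. Hence
\[
\nabla\phi(Y)=2\big(Y-F_X(\theta)\big),
\]
which determines $F_X(\theta)$. The exceptional datasets form a measurable set, namely the projection of the $\sigma$-compact set of triples $(D,\theta,\theta')$ with $\theta,\theta'\in\mathcal O_m$ and $F_X(\theta)\ne F_X(\theta')$. It is null by Fubini's theorem.

\medskip\noindent
\emph{Step 2: all minimizers are irreducible.}
This is the familiar observation that a spare neuron can lower the error. Since $p<n+k-1\le nk$, the datasets of the form $(X,F_X(\theta))$ are a null set. Discard them, and also those with a repeated input. If a minimizer is reducible, there is a minimizer $\theta$ with some $v_j=0$. Replacing its $(w_j,b_j)$ by any $(w,b)$ leaves the function unchanged, so $\nabla_{v_j}L$ still vanishes:
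\[
\sum_{i=1}^n\big(y_i-f(x_i;\theta)\big)\tanh(w\cdot x_i+b)=0\qquad\text{for all }(w,b)\in\R^{d+1}.
\]
The functions $(w,b)\mapsto w\cdot x_i+b$ are non-constant and distinct up to sign. Proposition \ref{prop:indep} gives $Y=F_X(\theta)$, which was excluded.

\medskip\noindent
\emph{Step 3: all minimizers compute the same function.}
Suppose that one of the remaining datasets has minimizers $\theta,\theta'$ with $f(\cdot;\theta)\neq f(\cdot;\theta')$. Let $J$ be the Jacobian matrix of $F_X$ at $\theta$, and let $s$ be its rank. The $k$ columns belonging to $c$ are independent. Extend them to a basis $J_I$ of the column space, indexed by a set $I$ of $s$ parameters. Define
\[
g(x;\theta,u)=
\begin{cases}
f(x;\theta)-f(x;u)&\text{if }s=p,\\[2pt]
\partial_\nu f(x;\theta)-\sum_{\mu\in I}u_\mu\,\partial_\mu f(x;\theta)&\text{if }s<p,
\end{cases}
\qquad u\in\R^I,
\]
where $\nu\notin I$ is a fixed index. In the first case take $u=\theta'$. In the second, let $u$ express column $\nu$ of $J$ in the basis $J_I$. In both cases $g(\cdot;\theta,u)$ vanishes at every $x_i$ but not identically: we use Step 1 in the first case, and Step 2 with Corollary \ref{cor:ident}(b) in the second.

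Replace $g$ by one of its output coordinates that is not identically zero in $x$. This coordinate does not involve the entries of $u$ indexed by the other $k-1$ output biases. We drop them, so that $u\in\R^{s-k+1}$.

Being analytic, $g(\cdot;\theta,u)$ vanishes at each $x_i$ to a finite order. So it has an $x$-derivative $g_i=\partial_x^{\lambda_i}g$, possibly $g$ itself, with $g_i=0$ and $\nabla_xg_i\ne0$ at $x_i$. Since $\theta$ is a critical point of $L$, the point $(X,Y,\theta,u)$ solves the $n+s$ equations
\begin{equation}\label{eq:system}
\begin{aligned}
g_i(x_i;\theta,u)&=0 &&(i=1,\dots,n),\\
\partial_\mu F_X(\theta)\cdot\big(Y-F_X(\theta)\big)&=0 &&(\mu\in I).
\end{aligned}
\end{equation}
At this point, their Jacobian matrix with respect to $(X,Y)$ is
\[
\begin{pmatrix}A&0\\ *&J_I^{\top}\end{pmatrix},
\]
where $A$ is block diagonal with the $n$ nonzero rows $\nabla_xg_i$. This matrix has rank $n+s$.

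Now regard $X,Y,\theta,u$ as unknowns. By the implicit function theorem, the solutions of \eqref{eq:system} at which the equations have independent differentials form a manifold of dimension
\[
N+p+(s-k+1)-(n+s)=N+(p-k+1)-n<N .
\]
Its projection to the space $\R^N$ of datasets is therefore null, and it contains our dataset. The system \eqref{eq:system} is specified by $I$, $\nu$, the output coordinate and the multi-indices $\lambda_i$, so there are only countably many such systems. We discard all the corresponding null sets.

\medskip
For every dataset that is left, any two minimizers are irreducible and compute the same function. By Corollary \ref{cor:ident}(a), they lie in the same $G$-orbit.
\end{proof}

For $k\ge2$, the hypothesis $n\ge p$ of \cite{MS} implies ours. For $k=1$, ours reads $n\ge p+1$. In these cases probability one exceeds \eqref{eq:bound} whatever the value of $r$. No relation between $m$ and the size of the target network is required.

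\section{Minimal model and counterexamples}\label{sec:min}

\subsection{Networks without biases}

The proof also applies to networks without biases, with $p=m(d+k)$ and $n>p$. In Step 2, discard in addition the datasets with some $x_i=0$ or $x_i=-x_h$, so that the functions $w\mapsto w\cdot x_i$ are non-constant and distinct up to sign. In Step 3, take any basis of columns and keep all $s$ entries of $u$; the dimension becomes $N+p-n<N$. Nothing else changes.

For $d=k=1$, the case worked out in \cite{MS}, this requires $n\ge2m+1$, which follows from the hypothesis $n\ge3m+1$ of their theorem. For their minimal model $v_1\tanh(w_1x)+v_2\tanh(w_2x)$, five samples suffice.

\subsection{A scalar output with $n=p$}

\begin{prop}\label{prop:sharp}
Let $m=k=1$, $d=2$ and $n=p=5$, and take the target $T(x',x'')=\tanh x'$. There are a non-empty open set $U$ of inputs $X$ and an $\varepsilon>0$ with the following property. Whenever $X\in U$ and $\|\xi\|<\varepsilon$, condition \textup{(B)} holds and $\mathcal O_1$ contains at least two $G$-orbits.
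\end{prop}

\begin{proof}
Let $\theta^{1}$ and $\theta^{2}$ be the parameters of $\tanh x'$ and $2\tanh x''$, with output weights $v=1$ and $v=2$. Put $P(z)=\artanh z$ and $Q(z)=\artanh(z/2)$ for $|z|<1$. Both networks take the value $z$ at the input $(P(z),Q(z))$. Along this curve, their five parameter derivatives are, up to nonzero constant factors,
\[
1,\quad z,\quad q,\quad qP,\quad qQ,\qquad\text{where } q(z)=v^2-z^2 .
\]
These functions are linearly independent. Indeed, a relation with last two coefficients $\alpha,\beta$ makes $\alpha P+\beta Q$ rational. Its derivative $\alpha/(1-z^2)+2\beta/(4-z^2)$ then has zero residues, so $\alpha=\beta=0$; and $1,z,q$ are independent.

For the inputs $x_i=(P(z_i),Q(z_i))$, the Jacobian determinants of $F_X$ at $\theta^1$ and $\theta^2$ are thus nonzero analytic functions of $(z_1,\dots,z_5)$. Choose inputs $X_0$ at which neither vanishes. Since $F_{X_0}(\theta^1)=F_{X_0}(\theta^2)$, the implicit function theorem shows that, for all $(X,\xi)$ near $(X_0,0)$, the equation
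\[
F_X(\theta)=F_X(\theta^1)+\xi
\]
has one solution near $\theta^1$ and another near $\theta^2$. Both have $L=0$, so they are minimizers and (B) holds. They lie in different orbits because $G$ preserves $|v|$.
\end{proof}

For every $X\in U$, the conditional probability of uniqueness thus tends to $0$ as $\tau\to0$. The bound \eqref{eq:bound} tends to $1$ for any $r>0$ that, like the reach in \cite{MS}, does not depend on $\tau$. The set $U$ has positive probability for Gaussian inputs. Moreover, the Hessian $J^\top J/n$ is positive definite at both minimizers, so for small $\eta$ each of them attracts an open set of initial conditions.

\subsection{One bounded trajectory is not enough}

Some bounded trajectory always exists, because the parameter with $v=w=b=0$ and $c=\frac1n\sum_i y_i$ is a fixed point. A minimizer, on the other hand, can fail to exist for a set of labels of positive measure, as Lim, Micha\l{}ek and Qi showed \cite{LMQ}. In the following instance, lowering the noise does not help.

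Take $m=d=k=1$, $T=0$ and $n\ge3$, and order the inputs so that $x_1<\dots<x_n$. Every vector $F_X(\theta)$ is constant or strictly monotone. Let $Y$ be close to $(0,\dots,0,1)$, with $y_1>\dots>y_{n-1}$. Put $S=(a,\dots,a,y_n)$, where $a$ is the mean of $y_1,\dots,y_{n-1}$. Then $S$ is closer to $Y$ than any non-increasing vector. For a non-decreasing vector $Z$, Chebyshev's sum inequality gives $(Y-S)\cdot(Z-S)\le0$, so
\[
\|Y-Z\|^2\ge\|Y-S\|^2+\|Z-S\|^2 .
\]
The vector $S$ is not of the form $F_X(\theta)$, but it is a limit of such vectors, obtained by steepening the neuron between $x_{n-1}$ and $x_n$. Hence $\mathcal O_1=\emptyset$. The same holds for all positive multiples of these $Y$. They form an open cone, whose probability is positive and independent of $\tau$.

\section{Conclusion}

Uniqueness of the overfitting solution follows from a count of equations. A second solution would force $n+s$ independent equations on the data while supplying only $p+s-k+1$ further unknowns. The rank $s$ cancels, so the singularities of the set of fitted values never have to be examined, and the noise need not be small.

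Two questions are not settled here. For $k=1$ and $n=p$, Proposition \ref{prop:sharp} refutes uniqueness under (B), but we have not determined whether the stronger requirement that \emph{every} trajectory be bounded would restore it. Also, Theorem \ref{th:main}, like the theorem of \cite{MS}, describes the set of global minimizers. It does not say which initial conditions lead to that set.

\end{document}
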